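\documentclass[prl,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\detp}{\mathop{\rm det}\nolimits_+}
\newcommand{\Nm}{{\cal N}_m}
\begin{document}

\title{Optimality of the Tracy-Widom Exponent $1/3$ for the Mean Number of Minima of Stationary Gaussian Landscapes in a Harmonic Well}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For an $N$-dimensional harmonic well of stiffness $\mu$ perturbed by an isotropic Gaussian potential, Fyodorov and Nadal found that the mean number of minima $\langle\Nm\rangle$ leaves the value one within a region of relative width $\delta\mu/\mu\sim N^{-1/3}$. We prove that no smooth, nondegenerate, stationary Gaussian potential, in any harmonic well, has a larger exponent. For fixed $1<a<b$ and $\epsilon>0$, raising $\langle\Nm\rangle$ from $a$ to $b$ always requires $\delta\mu/\mu\ge cN^{-1/3-\epsilon}$, where $c>0$ depends only on $a$, $b$ and $\epsilon$. No isotropy or mean-field condition is assumed, and the covariance may depend on $N$ in an arbitrary way. The proof switches the disorder on gradually and shows that the effective number of soft modes of the Hessian decays almost as the cube of the remaining variance. A non-Gaussian example with width $N^{-2/3}$ shows that stationarity alone is not enough.
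\end{abstract}
\pacs{05.40.-a, 75.10.Nr}

\maketitle

Counting the minima and saddles of a random function of many variables is a basic problem in the geometry of random fields~\cite{books} and in the theory of glasses~\cite{F04,BD,ABC}. One of its best known outcomes is that a random landscape can pass from having a single minimum to having exponentially many under a very small change of a control parameter. How small that change can be in a given dimension is the subject of this Letter.

We consider the landscapes
\begin{equation}\label{model}
{\cal H}({\bf x})=\frac{\mu}{2}\,{\bf x}^TD\,{\bf x}+V({\bf x}),\qquad {\bf x}\in\mathbb R^N,\quad \mu>0 ,
\end{equation}
where $D$ is a positive definite matrix and $V$ is a centred stationary Gaussian field. We assume only that $V$ has $C^3$ samples and that the Gaussian vector $\nabla V(0)$ is nondegenerate. Let $M$ be the Hessian of $V$ at the origin. For a real symmetric matrix $A$, put $\detp A=\det A$ if $A>0$ and $\detp A=0$ otherwise. The gradient and the Hessian of $V$ at the same point are independent, so the spatial integral in the Kac-Rice formula~\cite{books} can be performed, and the mean number of minima is
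\begin{equation}\label{KR}
\langle\Nm(\mu)\rangle=\frac{\langle\detp(\mu D+M)\rangle}{\det(\mu D)} .
\end{equation}
Brackets will always denote plain Gaussian averages.

When $D=I$ and $V$ is isotropic, $M$ is a randomly shifted matrix from the Gaussian Orthogonal Ensemble~\cite{F04}. The complexity $\lim N^{-1}\ln\langle\Nm\rangle$ then vanishes as $(\mu_c-\mu)^3$ at a critical stiffness $\mu_c$~\cite{FW}. Fyodorov and Nadal~\cite{FN} resolved the critical region. In the integral form given in~\cite{F15}, their result is
\begin{equation}\label{TW}
\lim_{N\to\infty}\big\langle\Nm\big(\mu_c(1+\delta N^{-1/3})\big)\big\rangle=2e^{-\delta^3/3}\int e^{\delta x}\,d{\cal F}_1(x),
\end{equation}
with ${\cal F}_1$ the Tracy-Widom law~\cite{TW}. The cubic onset was later obtained for elastic manifolds by Fyodorov and Le Doussal~\cite{FLD}. Ben Arous, Bourgade and McKenna~\cite{BBM} proved it for that model and for isotropic disorder in anisotropic wells. These results concern the exponential scale, and rely on a mean-field description of the Hessian. For superpositions of plane waves the calculations of Lacroix-A-Chez-Toine and Fyodorov~\cite{LF} show a different behaviour: unbounded amplitudes destroy the simple phase, while bounded ones give a quadratic onset.

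One may therefore ask whether a suitably designed covariance can produce a sharper transition than (\ref{TW}). We know of no earlier bound on the width for the general model (\ref{model}). Convexity gives one cheaply. By Pr\'ekopa's theorem~\cite{Prekopa}, $\mu^N\langle\Nm\rangle$ is log-concave in $\mu$, and together with $\langle\Nm\rangle\ge1$ this yields $|\mu\,\partial_\mu\ln\langle\Nm\rangle|\le(2N\ln\langle\Nm\rangle)^{1/2}$. This excludes only widths below $N^{-1/2}$.

Our aim is to show that the exponent $1/3$ of~\cite{FN} is the largest possible one.

\smallskip
\noindent{\bf Theorem.} {\it For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $N$, every model (\ref{model}) and all $\mu,\eta>0$,}
\begin{equation}\label{main}
0\le\langle\Nm(\mu)\rangle-\langle\Nm((1+\eta)\mu)\rangle\le\big(2\langle\Nm(\mu)\rangle\big)^{C_\epsilon}\big(\eta N^{1/3+\epsilon}\big)^{1/2}.
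\end{equation}
{\it In particular, if $\langle\Nm(\mu_2)\rangle\le a<b\le\langle\Nm(\mu_1)\rangle$, then}
\begin{equation}\label{width}
\frac{\mu_2-\mu_1}{\mu_1}\ge\frac{(b-a)^2}{(2b)^{2C_\epsilon}}\;N^{-1/3-\epsilon}.
\end{equation}

The second statement follows from the first, applied at a point $\mu\in[\mu_1,\mu_2)$ where the continuous function (\ref{KR}) equals $b$. Below, $C$ denotes absolute constants, and $C_\epsilon$, $C_\kappa$, etc.\ depend only on their subscripts. All of them may change from line to line.

The difficulty is that in this generality neither the spectrum of $M$ nor the position of the transition is known. We switch the disorder on gradually and follow an effective number of soft modes. Each time the remaining variance shrinks by a factor $\rho$, mean-field theory predicts that this number shrinks by a factor of order $\rho^3$. Where mean-field theory fails, rare fluctuations create additional minima, so the failure is controlled by $\ln\langle\Nm\rangle$ itself. Several of the tools are borrowed. The Gaussian interpolations are of the kind introduced by Slepian~\cite{Slepian} and Guerra~\cite{Guerra}. The behaviour of $\detp$ along rank-one directions was exploited by \v Sver\'ak~\cite{Sverak}. Revealing a Gaussian variable along a Brownian path is the idea of stochastic localization and of the Polchinski flow~\cite{SL}, and the iteration over scales follows a familiar pattern of regularity theory~\cite{AL}.

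We begin by writing the Hessian as a sum of rank-one terms. Its covariance is the tensor $\int k^{\otimes4}$, the integral being over the spectral measure of $V$. The convex cone generated by the tensors $k^{\otimes 4}$ is closed, since it has a compact base. The integral is therefore a finite sum $\sum_{j=1}^nk_j^{\otimes4}$ with nonzero $k_j\in\mathbb R^N$. Hence $M$ has the law of $K(B_1)$, where $B_t$ is a standard Brownian motion in $\mathbb R^n$ and
\[
K(h)=\sum_{j=1}^nh_j\,k_jk_j^T .
\]
Define $U(A,t)=\langle\detp(A+K(B_t))\rangle$, and for $A>0$ define
\begin{equation}\label{FPhi}
F(A,t)=\ln\frac{U(A,t)}{\det A},\qquad
\Phi(A,t)=\max_{h_j\ge0}\Big\{\tr\varphi\big(A^{-1}K(h)\big)-\frac{|h|^2}{2t}\Big\},\qquad
\varphi(x)=\ln(1+x)-\frac{x}{1+x}.
\end{equation}
By (\ref{KR}), $F(\mu D,t)=\ln\langle\Nm(\mu/\sqrt t)\rangle$. The function $\Phi$ is the mean-field counterpart of $F$: in the isotropic model, $K(h)\propto I$ gives the complexity of~\cite{FW}. It is nonnegative and nondecreasing in $t$. Both functions are invariant under a change of coordinates $k_j\to S^Tk_j$, $A\to S^TAS$.

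To differentiate $\detp$ we smooth it. For a matrix $\Theta>0$ put
\[
W(A,\Theta)=\det(A+\Theta)\,e^{-\tr G\Theta},\qquad G=(A+\Theta)^{-1},
\]
when $A+\Theta>0$, and $W=0$ otherwise. This function is smooth, and its derivatives grow at most polynomially in $A$. Moreover $W(A,\zeta I)\downarrow\detp A$ as $\zeta\downarrow0$, and $\ln(W/\det A)=\tr\varphi(A^{-1}\Theta)$ for $A>0$. Set
\[
Q=G\Theta G,\qquad q_j=k_j^TQk_j,\qquad Y_{ij}=(k_i^TGk_j)^2,\qquad Z_{ij}=2(k_i^TGk_j)(k_i^TQk_j).
\]
Let $\partial_j$ and $\partial'_j$ be the derivatives along $k_jk_j^T$ in the variables $A$ and $\Theta$ respectively. Direct differentiation gives $\partial_j\ln W=k_j^TGk_j+q_j$, and then
\begin{equation}\label{ids}
\partial_j^2W=q_j^2\,W,\qquad \partial_j'W=q_jW,\qquad \partial_iq_j=-Z_{ij},\qquad \partial'_iq_j=Y_{ij}-Z_{ij}.
\end{equation}
The first identity shows, after $\zeta\to0$, that $U(A,t)$ is nondecreasing in $t$ for every symmetric $A$. This is the left inequality in (\ref{main}). Next, for $h_j\ge0$ the average $\langle W(A+K(B_v),\zeta I+(1-v/t)K(h))\rangle$ has $v$-derivative $\langle W(|q|^2/2-q\cdot h/t)\rangle\ge-\langle W\rangle|h|^2/2t^2$. Integrating over $0\le v\le t$ and letting $\zeta\to0$, we get
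\begin{equation}\label{lower}
0\le\Phi(A,t)\le F(A,t).
\end{equation}

The exponent $3$ enters through the following inequality, in which the dimension does not appear:
\begin{equation}\label{cubic}
\Phi(A,(1+y)s)\le4\,\Phi(A,s)+32\,y^3\,\Phi(A,2s),\qquad0<y\le1 .
\end{equation}
To prove it, put $\gamma=2y/(1+y)\le1$. Since $(1+x)^{-2}$ is convex and decreasing for $x\ge0$,
\[
(1+x)^{-2}\le(1-\gamma)\Big(1+\frac x2\Big)^{-2}+\gamma\Big(1+\frac x{2\gamma}\Big)^{-2}.
\]
As $\varphi'(x)=x(1+x)^{-2}$, multiplying by $x$ and integrating gives $\varphi(x)\le4(1-\gamma)\varphi(x/2)+4\gamma^3\varphi(x/2\gamma)$. Use $h/2$ as a trial vector for $\Phi(A,s)$, and $h/2\gamma$ for $\Phi(A,2s)$. This gives
\[
\tr\varphi(A^{-1}K(h))\le4\Phi(A,s)+4\gamma^3\Phi(A,2s)+\Big(1-\frac\gamma2\Big)\frac{|h|^2}{2s}.
\]
Since $1-\gamma/2=1/(1+y)$, the inequality (\ref{cubic}) follows.

The corrections to mean-field theory will be measured by fourth powers of overlaps between the vectors $k_j$. We now show that such overlaps produce minima. {\it Suppose that $0<A\le I$ and that $\tr K(h)^2\le|h|^2/\tau$ for all $h\in\mathbb R^n$. Then for every orthogonal projector $P$ of rank $d$ and every $0<\kappa\le1$,}
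\begin{equation}\label{rare}
\beta:=\tau^2\sum_{i,j}(k_i^TPk_j)^4\le\min\big\{d,\ \kappa d+C_\kappa F(A,\kappa\tau)\big\}.
\end{equation}

Rescaling the $k_j$, we may take $\tau=1$. By duality the hypothesis reads $\sum_j(k_j^TXk_j)^2\le\tr X^2$ for symmetric $X$. In particular $\sum_j(k_j\cdot u)^4\le1$ for unit vectors $u$. For the indices with $Pk_j\ne0$, put $m_j=|Pk_j|^4$ and $u_j=Pk_j/|Pk_j|$. Taking $X=P$, and then $h_j=|Pk_j|^2$, we find
\[
\sum_jm_j\le d,\qquad\sum_{i,j}m_im_j(u_i\cdot u_j)^2=\tr(PK(h)P)^2\le d .
\]
Also $\beta=\sum_{i,j}m_im_j(u_i\cdot u_j)^4=\sum_im_i\sum_j(k_j\cdot u_i)^4\le d$, which is the first bound.

Call $i$ and $j$ close if $(u_i\cdot u_j)^2\ge\kappa/2$. The pairs that are not close contribute at most $\kappa d/2$ to $\beta$. We remove groups of indices for as long as the close pairs of remaining indices contribute more than $\kappa d/2$. In that case there is a remaining $i$ for which the set $J$ of remaining indices close to $i$ satisfies
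\[
\sigma:=\sum_{j\in J}(k_j\cdot u_i)^4>\kappa/2 ,
\]
and we remove $J$. Since $\sigma\le1$, closeness gives $\sum_{j\in J}m_j\le4/\kappa^2$, so the removal lowers the contribution by at most $8/\kappa^2$. If $r$ groups are removed in all, then $\beta\le\kappa d+8r/\kappa^2$. It remains to show that $r\le C_\kappa F(A,\kappa)$.

To each group attach the vector $\ell=\sigma^{-3/4}\sum_{j\in J}(k_j\cdot u_i)^3k_j$. By H\"older's inequality $(\ell\cdot w)^4\le\sum_{j\in J}(k_j\cdot w)^4$ for all $w$, while $|\ell|\ge\ell\cdot u_i=\sigma^{1/4}$. Shorten these vectors to $\ell_1,\dots,\ell_r$ with $|\ell_a|^4=\kappa/2$. Sum over the disjoint groups, and average over a centred Gaussian $w$ of covariance $X\ge0$. This gives
\begin{equation}\label{dom}
\sum_a(\ell_a^TX\ell_a)^2\le\sum_j(k_j^TXk_j)^2\le\tr X^2 .
\end{equation}
Let $\tilde K$ and $\tilde F$ be defined with the $\ell_a$ in place of the $k_j$, and let $\tilde B$ be an independent Brownian motion. By (\ref{ids}) and by (\ref{dom}) with $X=Q$, the average $\langle W(A+K(B_v)+\tilde K(\tilde B_{t-v}),\zeta I)\rangle$ is nondecreasing in $v\in[0,t]$. Hence $F(A,t)\ge\tilde F(A,t)\ge0$.

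Fix $t\in[\kappa/2,\kappa]$. Let $\tilde A=A+\sqrt t\,\tilde K(g)$, and let $\tilde{\mathbb E}$ be the average over a standard Gaussian $g\in\mathbb R^r$ reweighted by $\detp\tilde A$. Differentiating the Gaussian density gives
\[
2t\,\partial_t\tilde F(A,t)=\sum_a\tilde{\mathbb E}(g_a^2-1).
\]
Given the other coordinates, $g_a$ has a density proportional to $(g_a+x_a)_+e^{-g_a^2/2}$, where $x_a$ does not depend on $g_a$ and
\[
g_a+x_a=\frac1{\sqrt t\;\ell_a^T\tilde A^{-1}\ell_a}\le\frac{\ell_a^T\tilde A\,\ell_a}{\sqrt t\,|\ell_a|^4}.
\]
Integration by parts shows that the conditional mean of $g_a$ is positive, and that the conditional mean of $g_a^2-1$ is $\omega(x_a)$, where $1/\omega(x)=\int_0^\infty ye^{xy-y^2/2}dy$. The function $\omega$ is positive and decreasing, with $\omega(0)=1$.

Take $X=\sum_a\ell_a\ell_a^T$ and $z_a=\ell_a^TX\ell_a$. By (\ref{dom}), $|z|^2\le\tr X^2=\sum_az_a$, so $|z|\le\sqrt r$. Using $A\le I$ and $\sqrt t\ge|\ell_a|^2$, we obtain
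\[
\sum_a\tilde{\mathbb E}(x_a)_+\le\sum_a\tilde{\mathbb E}(g_a+x_a)\le\frac2\kappa\big(r+\tilde{\mathbb E}\,z\cdot g\big)\le\frac2\kappa\big(r+\sqrt r\,\tilde{\mathbb E}|g|\big).
\]
If $\tilde{\mathbb E}|g|^2\le2r$, this is at most $5r/\kappa$, and Markov's inequality gives $2t\,\partial_t\tilde F\ge\frac r2\omega(10/\kappa)$. If $\tilde{\mathbb E}|g|^2>2r$, then $2t\,\partial_t\tilde F>r$ and the same bound holds. Integrating over $t$ gives $F(A,\kappa)\ge\frac{\ln2}4\,\omega(10/\kappa)\,r$, which proves (\ref{rare}).

We next study how $\Phi$ changes when disorder is added to $A$. The determinant is affine along each $k_jk_j^T$, so it is harmonic for $\sum_j\partial_j^2$. The relevant generator is the Doob transform
\[
{\cal L}u=\frac1{2\det A}\sum_j\partial_j^2\,(u\det A),\qquad A>0 .
\]
For $0<\zeta\le1$, let $\Phi_\zeta(A,\tau)$ be defined as in (\ref{FPhi}), with $K(h)$ replaced by $\Theta=\zeta I+K(h)$. Then $\Phi_\zeta\downarrow\Phi$ as $\zeta\downarrow0$. By (\ref{ids}), the function being maximized has gradient $q-h/\tau$ and Hessian $-H$, where
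\[
H=\tau^{-1}-Y+Z .
\]
At a critical point $h=\tau q$ has positive entries, and $h_j/\tau=(Yh)_j+\zeta|Gk_j|^2>(Yh)_j$. The entries of $Y$ are nonnegative, so the Perron-Frobenius theorem bounds its norm. Also $0\le Q\le G$, so the Schur product theorem bounds $Z$. Thus
\begin{equation}\label{stab}
\|Y\|<1/\tau,\qquad0\le Z\le2Y,\qquad H>Z .
\end{equation}
Every critical point is therefore a nondegenerate maximum. The gradient points into the orthant on its boundary, and the function tends to $-\infty$ at infinity. The basins of these maxima under gradient ascent are then disjoint, relatively open sets which cover the orthant, so there is only one maximum. By the implicit function theorem $\Phi_\zeta$ is smooth.

From now on $h,\Theta,q,Y,Z$ refer to this maximum. We have $\partial_\tau\Phi_\zeta=|q|^2/2$ and $\tau|q|^2=\tr QK(h)\le\tr(G\Theta)^2\le N$. Hence
\begin{equation}\label{log}
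\Phi(A,\tau)\le\Phi(A,s)+\tfrac N2\ln(\tau/s),\qquad\tau\ge s .
\end{equation}
Using $h$ as a trial vector at time $2\tau$ gives $\Phi_\zeta(A,2\tau)\ge\Phi_\zeta(A,\tau)+|h|^2/4\tau$, and so
\begin{equation}\label{double}
\tau|q|^2\le4\Phi_\zeta(A,2\tau),\qquad\tr\varphi(A^{-1}\Theta)\le2\Phi_\zeta(A,2\tau).
\end{equation}
At fixed $\Theta$, the function $u=\ln(W/\det A)$ satisfies ${\cal L}u\le e^{-u}{\cal L}e^u=|q|^2/2$ by (\ref{ids}). The dependence of the maximizer on $A$ does not affect first derivatives, and it adds $(ZH^{-1}Z)_{jj}$ to $\partial_j^2\Phi_\zeta$. Therefore
\begin{equation}\label{transport}
{\cal L}\Phi_\zeta\le\partial_\tau\Phi_\zeta+{\cal I},\qquad{\cal I}=\tfrac12\tr ZH^{-1}Z .
\end{equation}

The central estimate concerns the correction ${\cal I}$. {\it For all $A>0$, $\tau>0$ and $\Lambda\ge400$,}
\begin{align}
\tau{\cal I}&\le C\,\Phi_\zeta(A,800\tau),\label{crude}\\
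\tau{\cal I}&\le C\Lambda^{-1}\Phi_\zeta(A,2\tau)+C\Lambda^{-4}\Phi_\zeta(A,2\Lambda\tau)+C_\Lambda F(A,\tau/\Lambda).\label{fine}
\end{align}

Let $\Pi$ be the spectral projector of $Y$ on $[1/2\tau,\infty)$. Then $H'=H+\Pi/2\tau\ge1/2\tau$. The nonnegative matrix $Z(H^{-1}-H'^{-1})Z$ has rank at most $\tr\Pi$. By (\ref{stab}) it is bounded by $ZH^{-1}Z\le Z\le2/\tau$. Consequently
\begin{equation}\label{split}
\tau{\cal I}\le\tau^2\tr Z^2+\tr\Pi .
\end{equation}

To bound both terms we separate soft and hard directions in $\mathbb R^N$. Let $\Theta'$ be the maximizing matrix for $\Phi_\zeta(A,\Lambda\tau)$, and change coordinates so that $A+\Theta=I$. This does not alter $q$, $Y$, $Z$ or $F$. Now $A\le I$ and $\tr K(x)^2=x^TYx\le|x|^2/\tau$, so (\ref{rare}) applies. Take for $P$ the spectral projector of $\Theta'$ on $[1,\infty)$, and let $d$ be its rank. As $A\le I$, at least $d$ eigenvalues of $A^{-1}\Theta'$ are $\ge1$. By (\ref{double}),
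\begin{equation}\label{rank}
d\le C\,\Phi_\zeta(A,2\Lambda\tau).
\end{equation}
Introduce the Gram matrices $a_{ij}=k_i^TPk_j$, $b_{ij}=k_i^T(I-P)k_j$ and $c_{ij}=k_i^TQk_j$, and write $\circ$ for the entrywise product. We have $P\le I$, $Q\le I$ and $I-P\le2(I+\Theta')^{-1}\le2(A+\Theta')^{-1}$. The Schur product theorem, with (\ref{stab}) at the times $\tau$ and $\Lambda\tau$, gives
\[
\|a\circ a\|\le\frac1\tau,\qquad\|c\circ c\|\le\frac1\tau,\qquad\|b\circ b\|\le\frac4{\Lambda\tau}.
\]
The Cauchy-Schwarz inequality, applied to $\sum_{i,j}|x_ix_j||a_{ij}||b_{ij}|$, gives $\|a\circ b\|\le2/(\tau\sqrt\Lambda)$. Since $Y=(a+b)\circ(a+b)$ and $\Lambda\ge400$, it follows that $\|Y-a\circ a\|\le1/4\tau$. So $a\circ a$ has at least $\tr\Pi$ eigenvalues $\ge1/4\tau$, and $\tr\Pi\le16\tau^2\sum a_{ij}^4=16\beta$.

For the other term we use $Z=2(a+b)\circ c$, together with $c_{ij}^2\le q_iq_j$ and $\sum c_{ij}^4\le\|c\circ c\|\tr(c\circ c)\le|q|^2/\tau$. These give
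\[
\tr Z^2\le8\sum_{i,j}b_{ij}^2q_iq_j+4\Lambda\sum_{i,j}a_{ij}^4+\frac4\Lambda\sum_{i,j}c_{ij}^4\le\frac{36|q|^2}{\Lambda\tau}+\frac{4\Lambda\beta}{\tau^2}.
\]
With (\ref{double}) and (\ref{split}) we arrive at
\[
\tau{\cal I}\le144\,\Lambda^{-1}\Phi_\zeta(A,2\tau)+5\Lambda\beta .
\]
Taking $\Lambda=400$ and using $\beta\le d$ and (\ref{rank}) proves (\ref{crude}). The second bound in (\ref{rare}) with $\kappa=\Lambda^{-5}$, together with (\ref{rank}) and the monotonicity of $F$, proves (\ref{fine}).

We can now switch the disorder on. Put $A_t=\mu D+K(B_t)$ for $0\le t\le1$, and
\[
F_0=F(A_0,1)=\ln\langle\Nm(\mu)\rangle .
\]
The process $\det A_t$ is a martingale, and it vanishes when $A_t$ first leaves the positive definite cone. Reweighting the paths by
\[
\frac{\det A_1}{\det A_0}\;{\bf 1}\{A_t>0\text{ for all }t\le1\}
\]
thus defines a probability measure $\mathbb P$. Under it, $A_t$ is a diffusion with generator ${\cal L}$ which stays in the cone. The law of $A_t$ under $\mathbb P$ has density at most $\detp A_t/\det A_0$ with respect to its Gaussian law. Hence $\mathbb E\,e^{F(A_t,1-t)}\le e^{F_0}$. By (\ref{lower}) and Jensen's inequality,
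\begin{equation}\label{budget}
f(t,\tau):=\mathbb E\,\Phi(A_t,\tau)\qquad\text{satisfies}\qquad f(t,\tau)\le\mathbb E\,F(A_t,\tau)\le F_0\quad\text{if }\tau\le1-t .
\end{equation}

We shall apply It\^o's formula to $\Phi_\zeta$ and then let $\zeta\to0$. Since $\Phi_\zeta\ge0$ and only upper bounds are needed, the local martingale term is removed by stopping and Fatou's lemma. For the limit, note that for bounded $\tau$ and a given model $\Phi_\zeta(A,\tau)\le N\ln(1+\|A\|)-\ln\det A+{\rm const}$. By the density bound, $\mathbb E\,\Phi_\zeta(A_t,\tau)$ is then bounded uniformly in $t$ and $\zeta$, and dominated convergence applies.

For $0<s\le1$ we define the effective number of soft modes at remaining variance $s$ as
\[
\nu(s)=\nu_s(1-s),\qquad\text{where}\quad\nu_s(t)=\sup_{\tau\ge s}\,(s/\tau)^3f(t,\tau).
\]
By (\ref{log}), $\nu_s(t)$ is a bounded function of $t$, and $\nu(1)\le F_0+N$. Combining (\ref{double}), (\ref{transport}) and (\ref{crude}) gives ${\cal L}\Phi_\zeta(A,\tau)\le C\tau^{-1}\Phi_\zeta(A,800\tau)$. Therefore $\nu_s(t)\le\nu(s)+Cs^{-1}\int_{1-s}^t\nu_s(v)\,dv$. Gronwall's lemma and the monotonicity of $f$ in $\tau$ yield
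\begin{equation}\label{apriori}
f(t,\tau)\le C\max(1,\tau/s)^3\,\nu(s),\qquad1-s\le t\le1,\quad\tau>0 .
\end{equation}

We claim that for every $0<\rho\le1/5$
\begin{equation}\label{rec}
\nu(\rho s)\le C\rho^3\,\nu(s)+C_\rho F_0 ,
\end{equation}
where, crucially, $C$ does not depend on $\rho$. Put $t=1-\rho s$. We must bound $(\rho s/\tau)^3f(t,\tau)$ for $\tau\ge\rho s$. For $\tau\ge s$ the bound is (\ref{apriori}).

For $\rho s\le\tau\le s$ we follow $\Phi_\zeta(A_v,\tau_v)$ along the line $\tau_v=\tau+t-v$, with $1-s\le v\le t$. By (\ref{transport}) its drift is at most ${\cal I}$. We use (\ref{fine}) with $\Lambda=\rho^{-4}$. On this line $\rho s\le\tau_v\le2s$, so $\tau_v/\Lambda\le\rho s\le1-v$. The mean of the last term of (\ref{fine}) is thus at most $C_\rho F_0$, by (\ref{budget}). As $\zeta\to0$, the means of the other two terms are at most $C\Lambda^{-1}\nu(s)$, by (\ref{apriori}). Since $\int dv/\tau_v\le1/\rho$, we obtain
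\[
f(t,\tau)\le f(1-s,s+\tau)+C\rho^3\nu(s)+C_\rho F_0 .
\]
By (\ref{cubic}) and (\ref{budget}), the first term on the right is at most $4F_0+256(\tau/s)^3\nu(s)$. Multiplying by $(\rho s/\tau)^3\le1$ proves (\ref{rec}).

Let $\alpha=1/3+\epsilon$. As $1/\alpha<3$, we can fix $\rho$, depending only on $\epsilon$, so that $C\rho^3\le\rho^{1/\alpha}$ in (\ref{rec}). Iteration gives $\nu(s)\le s^{1/\alpha}(F_0+N)+C_\epsilon F_0$ whenever $s$ is a power of $\rho$. Choose the power with $\rho N^{-\alpha}<s\le N^{-\alpha}$. By (\ref{apriori}),
\begin{equation}\label{few}
\mathbb E\,\Phi(A_1,s)\le C_\epsilon(1+F_0).
\end{equation}
Thus, if the mean number of minima is bounded, only a bounded number of soft modes survives to the scale $N^{-\alpha}$.

It remains to turn (\ref{few}) into a bound on the rate at which minima appear. For $A>0$ define $R(A)>0$ by
\[
R(A)^{-2}=\big\|\big((k_i^TA^{-1}k_j)^2\big)_{ij}\big\|=\max_{|p|=1,\ p_j\ge0}\ \tr\big(A^{-1}K(p)\big)^2 ,
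\]
and set $R=0$ for all other symmetric matrices. The function $R$ is increasing in the matrix order and homogeneous of degree one. It also bounds the distance to the boundary of the cone from below, because
\begin{equation}\label{dist}
\|A^{-1/2}K(h)A^{-1/2}\|\le|h|/R(A).
\end{equation}
The function $\varphi(\sqrt y)$ is concave and vanishes at zero, so it is subadditive. Also $\varphi(x)\ge\ln x-1$. The trial vector $h=\sqrt s\,p$, with $p$ the maximizer above, therefore gives $\Phi(A,s)\ge\ln(\sqrt s/R(A))-3/2$. By (\ref{few}) and Markov's inequality,
\[
\mathbb P\big(R(A_1)\ge R_0\big)\ge\tfrac12,\qquad R_0=N^{-\alpha/2}e^{-C_\epsilon(1+F_0)} .
\]

Let $\hat{\mathbb P}$ be the Gaussian law of $B_1$ reweighted by $\detp A_1$ and normalized. It dominates $e^{-F_0}$ times the law of $B_1$ under $\mathbb P$, so $\hat{\mathbb P}(R\ge R_0)\ge e^{-F_0}/2$. Its density is log-concave. By~\cite{Prekopa}, it therefore satisfies $\hat{\mathbb P}(\lambda E+(1-\lambda)E')\ge\hat{\mathbb P}(E)^\lambda\,\hat{\mathbb P}(E')^{1-\lambda}$ for $0<\lambda<1$. Take $E=\{R\ge R_0\}$ and $E'=\{A_1>0\}$. By monotonicity and homogeneity, $R\ge\lambda R_0$ on $\lambda E+(1-\lambda)E'$. Hence $\hat{\mathbb P}(R\ge\lambda R_0)\ge e^{-\lambda(1+F_0)}$, and so
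\begin{equation}\label{layer}
\hat{\mathbb P}(R<x)\le(1+F_0)\,x/R_0\qquad\text{for all }x>0 .
\end{equation}

Finally we show that recently created minima lie in this boundary layer. The function $\Psi=R^2\detp$ satisfies
\begin{equation}\label{bessel}
\tfrac12\sum_j\partial_j^2\Psi\le3\detp
\end{equation}
in the sense that at each point it is touched from above by a $C^2$ function obeying this inequality at that point. To see this at a point $A>0$, freeze the maximizer $p$ and let $\chi$ be the Hilbert-Schmidt norm of $K(p)^{1/2}A^{-1}K(p)^{1/2}$. Then $R\le1/\chi$, with equality at the given point. The adjugate of $A$ is affine along rank-one directions, so ${\cal L}A^{-1}=0$, and ${\cal L}\chi\ge0$ by convexity of the norm. By (\ref{dist}), $\sum_j(\partial_j\ln\chi)^2\le R^{-2}$. At the given point, therefore,
\[
{\cal L}\chi^{-2}=-2\chi^{-3}{\cal L}\chi+3\chi^{-2}\sum_j(\partial_j\ln\chi)^2\le3 ,
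\]
and $\chi^{-2}\det A$ is the required function. If $A$ is not positive definite, then (\ref{dist}) gives $R(A+K(h))\le|h|$. Hence $\Psi(A+K(h))=O(|h|^3)$, and a multiple of $|h|^3$ serves. By the maximum principle, an inequality in this barrier sense~\cite{Calabi} also holds in the sense of distributions in $h$. The function $\Psi$ is continuous and grows polynomially, so we may integrate against the heat kernel. For $A$ not positive definite this gives
\begin{equation}\label{born}
\langle\Psi(A+K(B_t))\rangle\le3\int_0^tU(A,v)\,dv\le3t\,U(A,t).
\end{equation}

Let $0<w<1$, and let $T$ be the first time $t\ge1-w$ at which $A_t$ is not positive definite. Optional stopping of $\det A_t$ gives
\[
\Delta:=U(A_0,1)-U(A_0,1-w)=\big\langle\detp A_1\;{\bf 1}\{T\le1\}\big\rangle .
\]
By (\ref{born}) and the strong Markov property, $\langle R(A_1)^2\detp A_1\,{\bf 1}\{T\le1\}\rangle\le3w\Delta$. So at least half of $\Delta$ comes from paths with $R(A_1)^2<6w$. By (\ref{layer}),
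\[
\frac\Delta{\det A_0}\le2e^{F_0}\,\hat{\mathbb P}\big(R<\sqrt{6w}\big)\le e^{C_\epsilon(1+F_0)}\,(wN^\alpha)^{1/2}.
\]
For $1-w=(1+\eta)^{-2}$ we have $w\le2\eta$, and the left-hand side is the difference in (\ref{main}). This completes the proof of the Theorem.

By (\ref{TW}), the exponent $1/3$ in the Theorem cannot be lowered. Gaussianity cannot be dropped either. Take $D=I$ and the stationary potential $V=\sum_i\cos(x_i+\phi_i)$, with independent uniform phases. In each coordinate the minima correspond to the solutions of $y-\mu^{-1}\sin y=\phi_i$ at which the left-hand side increases. Averaging over the phases gives
\[
\langle\Nm(\mu)\rangle=\Big[\frac1{2\pi}\int_0^{2\pi}\big(1-\mu^{-1}\cos y\big)_+dy\Big]^N .
\]
This equals one for $\mu\ge1$, and at $\mu=1-\delta N^{-2/3}$ with $\delta>0$ it tends to $\exp(2\sqrt2\,\delta^{3/2}/3\pi)$. The width is thus $N^{-2/3}$, which no stationary Gaussian potential can achieve.

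In conclusion, among all landscapes (\ref{model}) with stationary Gaussian disorder, the isotropic model of~\cite{FN} has the narrowest critical region for the mean number of minima, up to a factor $N^{o(1)}$. The exponent comes from the scalar inequality behind (\ref{cubic}), and does not require an exactly solvable matrix ensemble. The proof loses a constant factor at each step of (\ref{rec}), so it does not decide whether (\ref{width}) holds with $\epsilon=0$. It also leaves open the corresponding question for the typical, rather than the mean, number of minima.

\begin{thebibliography}{99}
\bibitem{books} R. J. Adler and J. E. Taylor, {\it Random Fields and Geometry} (Springer, 2007); J.-M. Aza\"is and M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009), Ch.~6.
\bibitem{F04} Y. V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004).
\bibitem{BD} A. J. Bray and D. S. Dean, Phys. Rev. Lett. {\bf 98}, 150201 (2007).
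\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Comm. Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{FW} Y. V. Fyodorov and I. Williams, J. Stat. Phys. {\bf 129}, 1081 (2007).
\bibitem{FN} Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. {\bf 109}, 167203 (2012); arXiv:1207.6790.
\bibitem{F15} Y. V. Fyodorov, {\it High-dimensional random fields and random matrix theory}, arXiv:1307.2379.
\bibitem{TW} C. A. Tracy and H. Widom, Commun. Math. Phys. {\bf 177}, 727 (1996).
\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, {\it Manifolds in high dimensional random landscape: complexity of stationary points and depinning}, arXiv:1908.09217.
\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, {\it Landscape complexity beyond invariance and the elastic manifold}, arXiv:2105.05051.
\bibitem{LF} B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, {\it Superposition of plane waves in high spatial dimensions: from landscape complexity to the deepest minimum value}, arXiv:2411.09687.
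\bibitem{Prekopa} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 32}, 301 (1971); {\bf 34}, 335 (1973).
\bibitem{Slepian} D. Slepian, Bell Syst. Tech. J. {\bf 41}, 463 (1962).
\bibitem{Guerra} F. Guerra, Fields Inst. Commun. {\bf 30}, 161 (2001).
\bibitem{Sverak} V. \v Sver\'ak, Arch. Rational Mech. Anal. {\bf 119}, 293 (1992).
\bibitem{SL} R. Eldan, Geom. Funct. Anal. {\bf 23}, 532 (2013); R. Bauerschmidt, T. Bodineau and B. Dagallier, Probab. Surveys {\bf 21}, 200 (2024).
\bibitem{AL} M. Avellaneda and F.-H. Lin, Comm. Pure Appl. Math. {\bf 40}, 803 (1987).
\bibitem{Calabi} E. Calabi, Duke Math. J. {\bf 25}, 45 (1958).
\end{thebibliography}

\end{document}
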